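# Dynamic multi-commodity flow problems in almost linear time via a random clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haasler, Ringh, Chen and Karlsson showed that the dynamic multi-commodity minimum-cost flow problem is a multi-marginal optimal transport problem with one marginal per time step. We prove that, up to a relative error $\varepsilon$, only $O(\varepsilon^{-4})$ time layers are needed, regardless of the horizon, the network and the number of commodities. We then give a deterministic method whose total running time, for $n$ edges and $L$ commodities, is $nL\varepsilon^{-6}$ up to subpolynomial and logarithmic factors. The computed flow respects all capacities, costs at most the optimum, and delivers a fraction $1-\varepsilon$ of every commodity within $1+\varepsilon$ times the horizon. Transit times are arbitrary, and intermediate storage is not required. Earlier bounds contain an additional factor of at least the horizon or the number of vertices.

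*Key words:* dynamic network flow; multi-commodity network flow; time-expanded networks; approximation schemes

## 1. Introduction.

A routing plan for vehicles or goods must say when each road is used, and by whom. Such a plan is a dynamic multi-commodity flow. For $n$ edges and $L$ commodities the problem is specified by $O(nL)$ numbers, however long the horizon $T$ is. It is natural to ask whether it can be solved with a comparable amount of work.

The classical approach copies the network once for every time step [11]. With general transit times the problem is NP-hard [15], but Fleischer and Skutella [10] obtained an approximation scheme by rounding the transit times and extending the horizon by a factor $1+\varepsilon$. Rounding errors add up along a path, so their condensed network has $O(|\mathcal V|\varepsilon^{-2})$ layers, where $\mathcal V$ is the vertex set. The same count appears in recent work [8]. For several commodities this scheme uses storage in the vertices; a scheme for maximum flows without storage is given in [13]. The expanded problems can be treated with the method of Chen, Graur and Sidford [6], which is almost linear in their size.

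Haasler, Ringh, Chen and Karlsson [14, Theorem 2] identified the problem with unit transit times with a graph-structured optimal transport problem having $T+1$ marginals. One sweep of the resulting Sinkhorn iterations takes $O(nLT)$ operations on a network of bounded degree [14, Theorem 5]. The iterations converge linearly at an unspecified rate; see [9] for complexity bounds for related transport problems.

In this paper we replace the time steps by $O(\varepsilon^{-4})$ layers (Theorem 1) and solve the resulting problem in almost linear time (Theorem 2). The table omits subpolynomial and logarithmic factors.

| Formulation | Layers | Work |
|---|---|---|
| Optimal transport [14] | $T$ | $nLT$ per sweep |
| Time expansion [11] with [6] | $T$ | $nLT\varepsilon^{-1}$ |
| Condensed expansion [10] with [6] | $\lvert\mathcal V\rvert\varepsilon^{-2}$ | $nL\lvert\mathcal V\rvert\varepsilon^{-3}$ |
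| This paper | $\min\{T,\varepsilon^{-4}\}$ | $nL\varepsilon^{-6}$ |

To our knowledge this is the first almost linear time approximation scheme for the problem. Like [10], and unlike the first two rows, it has a tolerance $\varepsilon T$ in time. Removing this tolerance would give an almost linear algorithm for triangle detection (Remark 2). For the uncapacitated problem of finding one cheap path of bounded duration, the corresponding factor $|\mathcal V|$ was reduced in [4] and removed in [3]. Here we must also control the load of every edge at every time.

The construction gives each agent a coarse clock, which advances by an unbiased random rounding of each transit time. The error of this clock is a martingale whose variance does not depend on the number of edges travelled. Averaging over departure times, an idea from [10], then preserves the capacities. Unbiasedness is not a network flow constraint, and we enforce it by an entropic iteration.

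Section 2 states the problem and the subroutine that we use. Section 3 introduces the clock problem, and Section 4 solves it and proves the main theorem. Section 5 treats exact supplies and demands, and Section 6 concludes.

## 2. Background.

Throughout, $\varepsilon\in(0,1]$ is an accuracy with $1/\varepsilon$ an integer, and $U$ bounds the integer input data. A quantity is *polynomially bounded* if it is at most $(2nLTU/\varepsilon)^{O(1)}$. The notation $\tilde O$ hides powers of $\log(2nLTU/\varepsilon)$, and $\widehat O$ also hides a factor $(n/\varepsilon)^{o(1)}$. Arithmetic operations, including rounding and logarithms, have unit cost. For $a,b>0$ we write $D(a|b)=a\log(a/b)-a+b\ge0$.

### 2.1. Dynamic minimum-cost network flow problems.

Let $(\mathcal V,\mathcal E)$ be a directed network with $n$ edges and no isolated vertices. Loops, which model storage, are allowed. Edge $e$ has transit time $\tau_e\in\{0,\dots,T\}$ and capacity $d_e\in\{1,\dots,U\}$. Commodity $\ell\in\{1,\dots,L\}$ has costs $c_e^\ell$, supplies $r_v^{\ell,+}$ and demands $r_v^{\ell,-}$ in $\{0,\dots,U\}$. Its total supply and total demand both equal $m_\ell\ge1$.

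A *route* $p$ consists of a walk $v_0,e_1,v_1,e_2,\dots$ with finitely many edges and an integer departure time $s$. With $\theta_k=\tau_{e_1}+\dots+\tau_{e_k}$, the route reaches $v_k$ and enters $e_{k+1}$ at time $s+\theta_k$. A *dynamic flow* assigns an amount $f_p^\ell\ge0$ to each route and commodity. Its *load* $f_e(t)$ is the total amount entering $e$ at time $t$, counted with multiplicity.

The dynamic multi-commodity minimum-cost flow problem ranges over routes that depart at time $0$ and arrive at time $T$:

$$
\begin{aligned}
\text{minimize}\quad&\sum_{\ell,p}f_p^\ell\sum_k c^\ell_{e_k}\\
\text{subject to}\quad&\sum_{p\text{ from }v}f_p^\ell=r_v^{\ell,+},\qquad \sum_{p\text{ to }v}f_p^\ell=r_v^{\ell,-}&&\text{for all }v,\ell,\\
&f_e(t)\le d_e&&\text{for all }e,t.
\end{aligned}\tag{1}
$$

We assume that (1) is feasible and denote its value by $\mathrm{OPT}$. The value is attained, since cycles of zero duration can be deleted.

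The problem in [14] is the case $\tau\equiv1$. There the sources and sinks are edges, and deleting the first and last edge of every path gives (1). Restrictions on transitions between edges can be modelled by edges of transit time zero.

**Definition 1.** A dynamic flow is an *$\varepsilon$-solution* if

- (a) $f_e(t)\le d_e$ for all $e$ and $t$;
- (b) its cost is at most $\mathrm{OPT}$;
- (c) its routes depart in $[0,\varepsilon T]$ and arrive in $[T,(1+\varepsilon)T]$;
- (d) it exceeds no supply and no demand;
- (e) it delivers at least $(1-\varepsilon)m_\ell$ of each commodity $\ell$.

A *free loop* has transit time one, zero cost, and capacity at least $\sum_\ell m_\ell$. If the sources and sinks have free loops, the routes in (c) can be padded to depart at $0$ and arrive at $\lfloor(1+\varepsilon)T\rfloor$.

### 2.2. Static flows with convex costs.

Consider a network with $M$ arcs, integer demands and capacities bounded by $U'$, and integer costs bounded by $C'$. An exact minimum-cost flow, which can be taken integral, is computable deterministically in time $M^{1+o(1)}\log U'\log C'$ [5, Theorem 1.1]. Extensions to separable convex costs are well known [7, 16]. We prove the form that we need.

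**Lemma 1.** *Let $H\ge2$ be an integer. Let $X\ne\emptyset$ be the set of flows of a prescribed value in a network with at most $H$ arcs, where the value and the capacities are multiples of $1/H$ and at most $H$. Let $F(x)=\sum_aF_a(x_a)$, with $|F_a'|\le H$ and $0\le F_a''\le H$ between zero and the capacity of arc $a$. Then $O(\log H)$ minimum-cost flow computations yield $x\in X$ with*

$$\langle\nabla F(x),x-x'\rangle\le 1/H\qquad\text{for all }x'\in X.$$

*Each computation has $O(\log H)$ times as many arcs and integer data bounded by $H^{O(1)}$. The entries of $x$ are multiples of $1/Q$, where $Q=8H^8$.*

*Proof:* Let $x^\circ$ minimize $F$ over the points of $X$ on the grid of multiples of $1/Q$. By flow integrality, every point of $X$ is within $1/Q$ of such a point in each coordinate. Hence $F(x^\circ)\le\min_XF+H^2/Q$.

Given a grid point $x\in X$, let $\tilde F_a\ge F_a$ be the piecewise linear interpolant of $F_a$ at zero, the capacity, $x_a$, and the admissible points $x_a\pm2^k/Q$, $k\ge0$. One of these points lies between $(x_a+x_a^\circ)/2$ and $x_a^\circ$. Convexity therefore gives

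$$\tilde F\big((x+x^\circ)/2\big)\le\big(F(x)+F(x^\circ)\big)/2.$$

Rounding the slopes down to multiples of $1/Q$ lowers $\tilde F$ by at most $H^2/Q$. Minimizing the rounded function is a minimum-cost flow problem with parallel arcs. It yields a grid point $x^+$ with

$$F(x^+)-F(x^\circ)\le\tfrac12\big(F(x)-F(x^\circ)\big)+H^2/Q.$$

The initial gap is at most $H^3$, so after $O(\log H)$ steps $F(x)\le\min_XF+4H^2/Q$. Taylor's formula at $x+\sigma(x'-x)$ now gives $\langle\nabla F(x),x-x'\rangle\le4H^2/(\sigma Q)+\sigma H^4/2$. Take $\sigma=H^{-5}$. ∎

## 3. Network flow problems via a random clock.

In this section we construct a static problem with $O(\varepsilon^{-4})$ layers and show how to pass between its solutions and dynamic flows.

### 3.1. The clock problem.

One tick of the clock represents $\Delta$ time steps, and $W$ is a tolerance measured in ticks. Put

$$W=6480\,\varepsilon^{-3},\qquad \Delta=\lfloor\varepsilon T/(2W)\rfloor.$$

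If this gives $\Delta=0$, we call the horizon *short* and put $\Delta=W=1$ instead. The number of layers is $J=\lceil T/\Delta\rceil+W$. If the horizon is not short, then $T/\Delta\le4W/\varepsilon$, so $J\le5W/\varepsilon$ and

$$\sqrt J/W\le\varepsilon/36.\tag{2}$$

In both cases $J=O(\min\{T,\varepsilon^{-4}\})$ and $2W\Delta-2\le\varepsilon T$. Write $\tau_e/\Delta=a_e+\pi_e$, where $a_e$ is an integer and $0\le\pi_e<1$. For a short horizon all $\pi_e$ vanish.

The *clock network* of commodity $\ell$ has an origin $o^+$, a destination $o^-$, a discard node $\bot$, and nodes $v^+$, $v^-$, $(v,j)$ and $(e,j)$ for $v\in\mathcal V$, $e\in\mathcal E$ and $0\le j<J$. It has the following arcs.

1. There is an arc $o^+\to v^+$ of capacity $r_v^{\ell,+}$, and an arc $v^+\to(v,j)$ for each $j<W$.
2. For $i=(e,j)$ with $e=(u,v)$, there is an arc $(u,j)\to i$ of capacity $\Delta d_e$ and cost $c_e^\ell$. Its flow is denoted $x_i$.
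3. From this node $i$ there is an arc to $(v,j+a_e)$, with flow $x_i^0$. If $\pi_e>0$ there is also an arc to $(v,j+a_e+1)$, with flow $x_i^1$; otherwise $x_i^1=0$. A head with clock value at least $J$ is replaced by $\bot$.
4. There is an arc $(v,j)\to v^-$ whenever $j\Delta\ge T$, and an arc $v^-\to o^-$ of capacity $r_v^{\ell,-}$.
5. There are arcs $(v,j)\to\bot$, and an arc $\bot\to o^-$ of capacity $\varepsilon m_\ell/4$.

Unspecified costs are zero. Unspecified capacities are $m_\ell+\Delta U$, which imposes no restriction. The network has $O(nJ)$ arcs. Let $X^\ell$ be the set of its flows of value $m_\ell$ from $o^+$ to $o^-$, and let $c^\ell(x)$ be the cost of $x\in X^\ell$.

For fixed $j$, no arc enters the set consisting of $o^+$, the nodes $v^+$, and the nodes with clock value at most $j$. Exactly $m_\ell$ units therefore leave this set. Summing over $j$ gives

$$\sum_i x_i^1\le Jm_\ell.\tag{3}$$

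The *bias* of $x$ is

$$b(x)=\sum_{i=(e,j)}\big|(1-\pi_e)x_i^1-\pi_ex_i^0\big|,$$

and the *clock problem* reads

$$
\underset{x^\ell\in X^\ell}{\text{minimize}}\ \sum_\ell c^\ell(x^\ell)\quad\text{subject to}\quad \sum_\ell x^\ell_{(e,j)}\le\Delta d_e\ \text{ for all }e,j,\qquad b(x^\ell)=0\ \text{ for all }\ell.\tag{4}
$$

Any $x\in X^\ell$ is a routing table, which is used as follows.

**Sampling rule.** Walk from $o^+$ to $o^-$, always choosing an outgoing arc with probability proportional to its flow. Reject if the walk visits $\bot$. Otherwise it passes through nodes $(v_0,j_0),(e_1,j_0),(v_1,j_1),\dots$. Draw the departure time $s$ uniformly from the integers in $[j_0\Delta,(j_0+W)\Delta)$, and accept the resulting route if

$$j_k\Delta\le s+\theta_k<(j_k+W)\Delta\qquad\text{for all }k.\tag{5}$$

The dynamic flow *generated* by $(x^\ell)$ has $f_p^\ell$ equal to $m_\ell$ times the probability that $p$ is sampled from $x^\ell$ and accepted.

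### 3.2. Correspondence with the dynamic flow problem.

The next theorem is a counterpart of [14, Theorem 2] in which the number of layers is bounded in terms of $\varepsilon$ alone.

**Theorem 1.** *Problems (1) and (4) are related as follows.*

1. *Problem (4) has a feasible solution of cost at most $\mathrm{OPT}$.*
2. *Let $x^\ell\in X^\ell$ satisfy $b(x^\ell)\le\sqrt J\,m_\ell$ for all $\ell$, and $\sum_\ell x^\ell_{(e,j)}\le\alpha\Delta d_e$ for all $e,j$. Then the generated flow has loads at most $\alpha d_e$ and cost at most $\sum_\ell c^\ell(x^\ell)$. It satisfies (c) and (d), and it delivers at least $(1-\varepsilon/2)m_\ell$ of each commodity.*

*Proof:* For a walk in the clock network, let $\beta_k\in\{0,1\}$ indicate which arc is taken out of $(e_k,j_{k-1})$. Define $j_k=j_{k-1}+a_{e_k}+\beta_k$ and the clock error

$$S_k=\sum_{h\le k}(\beta_h-\pi_{e_h})=j_k-j_0-\theta_k/\Delta.$$

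Thus $S_0=0$. Write $\operatorname{osc}S=\max_kS_k-\min_kS_k$.

*Part 1.* Let $f$ be optimal for (1). For commodity $\ell$, draw a route $p$ with probability $f_p^\ell/m_\ell$. Given $p$, draw independently a uniform $j_0\in\{0,\dots,W-1\}$ and Bernoulli variables $\beta_k$ with means $\pi_{e_k}$. Follow the corresponding walk from $o^+$, and go to $\bot$ at the first $k$ for which

$$j_0+S_k=j_k-\theta_k/\Delta\notin[0,W).$$

This is consistent with the arcs, since $j_k\ge J$ implies $j_k-\theta_k/\Delta\ge W$. If there is no such $k$, the last clock value $j$ satisfies $j\Delta\ge T$, and the walk leaves through the sink of $p$. Let $x^\ell$ be $m_\ell$ times the vector of expected numbers of traversals. It is a flow of value $m_\ell$ that respects the supplies and demands, and the total cost is at most $\mathrm{OPT}$.

Given $p$, the variable $\beta_k$ is independent of the event that the $k$th edge is traversed through node $i$. Hence $x_i^{\ell,1}=\pi_ex_i^\ell$, and $b(x^\ell)=0$.

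The $k$th edge is traversed through $(e,j)$ only if $e_k=e$ and $\theta_{k-1}\in((j-W)\Delta,j\Delta]$. Given $p$ and $\beta$, this event determines $j_0$, so it has probability at most $1/W$. The interval contains $W\Delta$ integers, and thus

$$\sum_\ell x^\ell_{(e,j)}\le\frac1W\sum_{(j-W)\Delta<t\le j\Delta}f_e(t)\le\Delta d_e.$$

It remains to bound the probability of visiting $\bot$. For a short horizon it is zero. Otherwise, given $p$, the martingale $S$ has total variance at most $\sum_k\pi_{e_k}\le T/\Delta\le J$. Doob's $L^2$ inequality gives $\mathbb E\operatorname{osc}S\le4\sqrt J$. The values of $j_0$ that avoid $\bot$ are the integers in $[-\min S,\,W-\max S)$, and there are at least $W-\operatorname{osc}S-1$ of them. By (2), the probability is at most $(4\sqrt J+1)/W\le\varepsilon/4$. Hence $x^\ell\in X^\ell$.

*Part 2.* Fix $\ell$ and write $x=x^\ell$, $m=m_\ell$. By flow conservation and induction on $k$, the expected number of visits to a node other than $o^-$ during the first $k$ steps is at most its outflow divided by $m$. Consequently,

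$$\mathbb E[\text{number of traversals of arc }a]\le x_a/m.\tag{6}$$

In particular the walk ends almost surely. The cost bound and (d) follow from (6), as does the bound $\varepsilon/4$ on the probability of visiting $\bot$.

We have $j_0\le W-1$, and the last clock value $j$ of an accepted walk satisfies $T/\Delta\le j\le J-1$. By (5), the route departs in $[0,2W\Delta-2]$ and arrives in $[T,T+2W\Delta-2]$. This proves (c).

Given the walk, a particular visit to $(e,j)$ takes place at time $t$ with probability at most $1/(W\Delta)$. For an accepted route it can do so only if $j\Delta\le t<(j+W)\Delta$, which holds for at most $W$ values of $j$. Summing (6) over these values and over the commodities gives

$$f_e(t)\le W\cdot\frac{\alpha\Delta d_e}{W\Delta}=\alpha d_e.$$

Condition (5) says that $s-j_0\Delta\in[\Delta\max S,\ W\Delta+\Delta\min S)$. Both endpoints are integers. Given the walk, (5) therefore fails with probability at most $\operatorname{osc}S/W$, which is zero for a short horizon. For $i=(e,j)$ with $x_i>0$, put

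$$\mu_i=\frac{(1-\pi_e)x_i^1-\pi_ex_i^0}{x_i},\qquad \nu_i=\frac{(1-\pi_e)x_i^1+\pi_ex_i^0}{x_i}.$$

When the walk is at $i$, the next increment of $S$ has conditional mean $\mu_i$ and conditional second moment at most $\nu_i$. Subtract the conditional means and apply Doob's inequality to the remaining martingale. With sums taken over the visits of the walk to such nodes,

$$
\mathbb E\operatorname{osc}S\le\mathbb E\sum|\mu_i|+4\Big(\mathbb E\sum\nu_i\Big)^{1/2}\le2\sqrt J+\mathbb E\sum\Big(|\mu_i|+\frac{2\nu_i}{\sqrt J}\Big).\tag{7}
$$

This also holds conditionally on the first arc of the walk. By (6) and (3),

$$\mathbb E\sum|\mu_i|\le b(x)/m\le\sqrt J,\qquad \mathbb E\sum\nu_i\le2J+b(x)/m\le3J.$$

The right-hand side of (7) is thus at most $9\sqrt J$. By (2), condition (5) causes rejection with probability at most $\varepsilon/4$. The total rejection probability is at most $\varepsilon/2$. ∎

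## 4. Solving the clock problem.

Problem (4) consists of $L$ ordinary flow problems together with capacity and bias constraints. We treat the capacities by multiplicative weights updated one commodity at a time, as in [12, 19]; see also [17]. We begin with the bias.

### 4.1. A balancing step.

To make two nonnegative quantities $y$ and $z$ agree on average, we store their accumulated difference as $A-B$, with $A,B>0$. The update below will keep $A+B$ bounded, so that the average difference after $K$ steps is of order $1/K$. Such rates are known from area convexity [6, 20]. The step used here requires one separable minimization.

Given $A,B>0$, put $h=AB/(A+B)$ and $\kappa=(A-B)/(2(A+B))$. For $y,z>0$ define

$$A'=A-h+y,\qquad B'=B-h+z,\tag{8}$$

$$\varphi_{A,B}(y,z)=D(A'|A)+D(B'|B)+\kappa(y-z).$$

Then $A'\ge y$, $B'\ge z$ and $A'-B'=A-B+y-z$. Moreover, $\varphi=\varphi_{A,B}$ is convex and separable.

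**Lemma 2.** *For $q>0$ let $\psi_q(A,B)=D(q|A/2)+D(q|B/2)$. Then*

$$\psi_q(A',B')-\psi_q(A,B)\le(y-q)\,\partial_y\varphi(y,z)+(z-q)\,\partial_z\varphi(y,z).$$

*Proof:* We have $\partial_y\varphi=\log(A'/A)+\kappa$ and $\partial_z\varphi=\log(B'/B)-\kappa$. The left-hand side equals $(y+z-2h)/2-q\log(A'B'/(AB))$. The terms containing $q$ cancel, and it remains to show that

$$\tfrac12(y+z-2h)\le y\log(A'/A)+z\log(B'/B)+\kappa(y-z).\tag{9}$$

Since $\log(A'/A)\ge1-A/A'$ and $h/A=\frac12-\kappa$,

$$y\log\frac{A'}A\ge\frac{y(y-h)}{A'}=\frac hA(y-h)+\frac{(A-h)(y-h)^2}{AA'}\ge\Big(\frac12-\kappa\Big)(y-h).$$

Likewise $z\log(B'/B)\ge(\frac12+\kappa)(z-h)$. Adding the two inequalities gives (9). ∎

### 4.2. A scheme for the clock problem.

Let $N=nJ$ be the number of indices $i=(e,j)$. For $x\in X^\ell$ define

$$g_i(x)=\frac{x_i}{\Delta d_e}\in[0,1],\qquad y_i(x)=\frac1N+\frac{(1-\pi_e)x_i^1}{Jm_\ell},\qquad z_i(x)=\frac1N+\frac{\pi_ex_i^0}{Jm_\ell}.$$

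The parameters are

$$\eta=\varepsilon/16,\qquad G=4\log(2N),\qquad P_0=N+LG+1,\qquad P=P_0(1+N\Delta U^2/\eta^2),$$

$$\Lambda=\lceil\log_2P\rceil,\qquad K=\big\lceil\max\{\Lambda/\eta^2,\ 24G(\Lambda+1)\sqrt J\}\big\rceil,\qquad\lambda=P_0/(\eta^2K).$$

Note that $K=\tilde O(\varepsilon^{-2})$.

**Algorithm 1.** Initialize $w_i=1$, $\rho_\ell=1$ and $A_i^\ell=B_i^\ell=2/N$. Perform $K$ rounds. In each round, carry out steps 1–3 for $\ell=1,\dots,L$, and then multiply every $w_i$ by $1-\eta$.

1. Let
$$F(x)=\lambda c^\ell(x)+\eta\sum_iw_ig_i(x)+\rho_\ell\sum_i\varphi_{A_i^\ell,B_i^\ell}\big(y_i(x),z_i(x)\big).$$
Find $x\in X^\ell$ with $\langle\nabla F(x),x-x'\rangle\le1/(KL)$ for all $x'\in X^\ell$. Compute $A_i',B_i'$ from $A_i^\ell,B_i^\ell,y_i(x),z_i(x)$ by (8).
2. If $\sum_i(A_i'+B_i')\le12G$, *keep* $x$: set $(A^\ell,B^\ell)\leftarrow(A',B')$ and $w_i\leftarrow w_i(1+\eta g_i(x))$.
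3. Otherwise *restart* commodity $\ell$: double $\rho_\ell$ and reset all $A_i^\ell,B_i^\ell$ to $2/N$.

For each $\ell$, return the average $\bar x^\ell$ of all flows kept for that commodity.

The restarts make the bias small for every commodity separately, however different the masses $m_\ell$ are.

**Proposition 1.** *Algorithm 1 can be implemented deterministically in time $\widehat O(nLJ\varepsilon^{-2})$. It returns $\bar x^\ell\in X^\ell$ such that, with $\bar c=\sum_\ell c^\ell(\bar x^\ell)$,*

$$b(\bar x^\ell)\le\sqrt J\,m_\ell,\qquad \sum_\ell\bar x^\ell_{(e,j)}\le\frac{\Delta d_e}{1-4\eta},\qquad(1-\eta)\bar c\le\mathrm{OPT}+\eta^2.$$

*Proof:* Let $(x_*^\ell)$ be given by part 1 of Theorem 1. Its cost $c_*$ is at most $\min\{\mathrm{OPT},N\Delta U^2\}$. Put $q_i^\ell=y_i(x_*^\ell)=z_i(x_*^\ell)$. Then $q_i^\ell\ge1/N$, and $\sum_iq_i^\ell\le2$ by (3). Define

$$\Psi_\ell=\sum_i\psi_{q_i^\ell}(A_i^\ell,B_i^\ell)\ge0.$$

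Initially and after each restart, $\Psi_\ell\le2\sum_iq_i^\ell\log(Nq_i^\ell)\le G$. The identity $D(q|a)=D(q|a/2)+a/2-q\log2$ shows that always

$$\Psi_\ell\ge\tfrac14\sum_i(A_i^\ell+B_i^\ell)-G.\tag{10}$$

Let $C$ be the total cost of the flows kept so far, and consider the potential

$$\Phi=\sum_iw_i+\sum_\ell\rho_\ell\Psi_\ell+\lambda C.$$

Initially $\Phi\le N+LG$. Call the state that would result from keeping $x$ the *tentative* state, and let $\Phi'$ be its potential. Use the condition in step 1 with $x'=x_*^\ell$, and apply Lemma 2 to each $i$. Since $y_i$ and $z_i$ are affine, this gives

$$\Phi'-\Phi\le\eta\sum_iw_ig_i(x_*^\ell)+\lambda c^\ell(x_*^\ell)+\frac1{KL}.\tag{11}$$

If a restart occurs, the tentative value of $\Psi_\ell$ exceeds $2G$ by (10). The restart doubles $\rho_\ell$ and leaves $\Psi_\ell\le G$. Thus the new potential is at most $\Phi'$ in either case.

Within a round the weights do not decrease, and $\sum_\ell g_i(x_*^\ell)\le1$. Hence the first terms on the right of (11), summed over the steps made so far in a round, are at most $\eta\sum_iw_i$ for the current weights. The multiplication that ends the round lowers $\Phi$ by exactly this amount. Over the whole run, the other terms in (11) sum to $\lambda Kc_*+1$. Every actual or tentative state therefore satisfies

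$$(1-\eta)\sum_iw_i+\sum_\ell\rho_\ell\Psi_\ell+\lambda C\le P_0+\lambda Kc_*\le P.\tag{12}$$

At the $k$th restart of commodity $\ell$, the tentative state has $\rho_\ell\Psi_\ell>2^kG\ge2^k$. Hence there are at most $\Lambda$ restarts per commodity, and $\rho_\ell\le P$ throughout. The number $K_\ell$ of kept flows is at least $K-\Lambda\ge(1-\eta)K$.

*Bias.* The restarts divide the kept flows of commodity $\ell$ into at most $\Lambda+1$ groups. By (8), the sum of $y(x)-z(x)$ over a group equals the last value of $A^\ell-B^\ell$ in that group. Its $\ell_1$-norm is at most $12G$. Since $K_\ell\ge K/2$,

$$\frac{b(\bar x^\ell)}{Jm_\ell}\le\frac{12G(\Lambda+1)}{K_\ell}\le\frac1{\sqrt J}.$$

*Capacities.* Let $\Gamma_i$ be the sum of $g_i(x)$ over all kept flows. The final weights are at most $P$ by (12), and $1+\eta g\ge(1+\eta)^g$ for $g\in[0,1]$. Thus $(1-\eta)^K(1+\eta)^{\Gamma_i}\le P$. Using $\log P\le\eta^2K$, $-\log(1-\eta)\le\eta/(1-\eta)$ and $\log(1+\eta)\ge\eta(1-\eta)$, we obtain

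$$\Gamma_i\le K\,\frac{\eta+1/(1-\eta)}{1-\eta}\le\frac K{(1-\eta)^3}.$$

Therefore $\sum_\ell g_i(\bar x^\ell)\le(1-\eta)^{-4}\le(1-4\eta)^{-1}$.

*Cost.* By (12), $(1-\eta)\bar c\le C/K\le c_*+P_0/(\lambda K)=c_*+\eta^2$.

*Running time.* At all times $w_i\le2P$, $\rho_\ell\le P$ and $1/N\le A_i^\ell,B_i^\ell\le12G$. Moreover $A_i',B_i'\ge1/N$ for every $x\ge0$. The function $F$ is thus convex and separable over the arcs, with polynomially bounded first and second derivatives. Lemma 1 applies with a polynomially bounded $H\ge KL$ that is a multiple of $4/\varepsilon$. By [5], each of the $KL$ executions of step 1 takes time $\widehat O(nJ)$. ∎

### 4.3. The dynamic multi-commodity minimum-cost flow problem.

Combining the scheme with the correspondence gives the main result.

**Theorem 2.** *There is a deterministic algorithm that computes an $\varepsilon$-solution of every feasible instance of (1) in time*

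$$\widehat O\big(nL\,\varepsilon^{-2}\min\{T,\varepsilon^{-4}\}\big)\le\widehat O\big(nL\,\varepsilon^{-6}\big).$$

*The solution is represented by routing tables with $O(nL\varepsilon^{-4})$ entries in total.*

*Proof:* Run Algorithm 1. In the sampling rule, additionally reject each sample independently with probability $4\eta=\varepsilon/4$. By Theorem 1 and Proposition 1, the resulting flow satisfies (a), (c) and (d), and it costs at most $(1-4\eta)\bar c$.

If $\bar c\ge\eta$, then $(1-\eta)\bar c\le\mathrm{OPT}+\eta\bar c$, which gives (b). If $\bar c<\eta$, we also reject all routes of positive cost, so that the cost becomes zero. Costs are integers, so by (6) this last rejection has probability at most $\bar c/m_\ell<\eta$.

In both cases the total rejection probability is at most $\varepsilon/2+\varepsilon/4+\eta\le\varepsilon$, which is (e). ∎

**Remark 1.** The representation is implicit, as it is in [14], since a list of all loads would already have about $nT$ entries. If such a list is wanted and all $\tau_e\ge1$, note that (5) is a condition on the successive triples (vertex, clock value, time). It allows at most $W$ clock values for each time. One forward and one backward recursion over these triples gives all loads in $O(nLTW)$ operations.

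**Remark 2.** A construction of Potechin and Shallit [18] explains the tolerance in (c). Given a simple graph on $\{1,\dots,k\}$, take four copies $s_i,u_i,v_i,t_i$ of each vertex. Add the edges $s_i\to s_{i+1}$ and $t_i\to t_{i+1}$ for $i<k$, and the edges $s_i\to u_j$, $u_i\to v_j$, $v_i\to t_j$ whenever $i$ and $j$ are adjacent. A walk from $s_1$ to $t_k$ that leaves the first chain at $i$ and enters the second at $j$ has $k+2+i-j$ edges. Such a walk with $T=k+2$ edges therefore exists exactly when the graph has a triangle.

Give these edges cost zero, add a separate path from $s_1$ to $t_k$ with $T$ edges and cost one, and send one unit with $\tau\equiv d\equiv1$. If a flow has exact departure and arrival times and satisfies (b) and (e) with $\varepsilon=1/2$, then any of its routes decides whether a triangle exists. It is conjectured that this cannot be decided in almost linear time [1].

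## 5. Exact supplies and demands.

In all experiments of [14], each commodity has a single sink. In this case the supplies and demands can be met exactly, with any number of sources.

We use the following result [2, Theorem 2]. Let $\Pi$ be a nonnegative matrix with spectral radius less than one, with dimension and number of nonzero entries at most $M$, and with $\|(I-\Pi)^{-1}\|_1,\|(I-\Pi)^{-1}\|_\infty\le\gamma$. A randomized algorithm then solves systems in $I-\Pi$ to relative Euclidean residual $\delta$ in expected time $M^{1+o(1)}\log^{O(1)}(\gamma/\delta)$. Here we check the residual and repeat on failure.

**Theorem 3.** *Suppose that each commodity has a single sink. In expected time $\widehat O(nL\varepsilon^{-7})$ one can compute routing tables for a dynamic flow that meets all supplies and demands exactly, satisfies (c), has loads at most $(1+\varepsilon)d_e$, and costs at most $(1+\varepsilon)\mathrm{OPT}$.*

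*Proof:* We first estimate the loss of each source in Theorem 2. Let $\mathbb P_v$ and $\mathbb E_v$ refer to a walk that begins with $o^+\to v^+$. By (7), its rejection probability is at most

$$u_v=\frac\varepsilon4+\mathbb P_v(\text{visit }\bot)+\frac1W\Big(2\sqrt J+\mathbb E_v\sum\big(|\mu_i|+2\nu_i/\sqrt J\big)\Big)+\mathbb E_v[\text{cost of the walk}].$$

The third term is omitted for a short horizon, and the fourth if $\bar c\ge\eta$. The preceding proofs show that $\sum_vr_v^{\ell,+}u_v\le\varepsilon m_\ell$.

Up to a constant, $u_v$ is the expected sum of polynomially bounded rewards collected at the nodes of the walk. All $u_v$ are therefore obtained from one system in $I-\Pi$, where $\Pi$ is the transition matrix on the nodes that the walk can reach, excluding $o^-$.

To bound the inverse, add an arc $o^-\to o^+$ with flow $m_\ell$. On the reachable nodes this gives an irreducible chain whose stationary distribution is proportional to the outflows. Let $\Sigma$ be the sum of all arc flows. By the formula for mean return times, the expected time from the head of an arc with flow $x_a>0$ to its tail is at most $\Sigma/x_a$. Positive flows are at least $1/(KQ)$ by Lemma 1. Summing along a path from $o^-$ to any reachable node shows that the expected time from that node to $o^-$ is polynomially bounded. Hence both norms of $(I-\Pi)^{-1}$ are polynomially bounded. By [2], we obtain in expected time $\widehat O(nJ)$ numbers $\hat u_v$ with

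$$\min\{1,u_v\}\le\hat u_v\le\min\{1,u_v+\varepsilon\}.$$

Now perform $R=\lceil\log_2(2\max_\ell m_\ell)\rceil/\varepsilon$ phases. Each source $v$ of each commodity has a counter $\chi_v$, initially zero. In a phase, split every commodity into classes of sources with equal $\lfloor\chi_v\rfloor$, and regard each class as a commodity with the same sink and costs. This does not change $\mathrm{OPT}$. Apply Theorem 2, and add $\hat u_v$ to $\chi_v$.

Within a class, the supply-weighted mean of $\hat u_v$ is at most $2\varepsilon$, and the numbers $2^{\chi_v}$ differ by at most a factor two. Since $2^u\le1+u$ on $[0,1]$, the sum $\sum_vr_v^{\ell,+}2^{\chi_v}$ grows by at most a factor $1+4\varepsilon$ per phase. Consequently,

$$\chi_v\le\log_2m_\ell+4\varepsilon R/\log2\le7\varepsilon R.$$

There are thus only logarithmically many classes per commodity, and the total expected time is $\widehat O(nL\varepsilon^{-7})$.

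The average of the $R$ flows satisfies (a)–(d) and sends at least $(1-7\varepsilon)r_v^{\ell,+}$ from each source. Rescale its routes from $v$ so that their total is $r_v^{\ell,+}$. Equivalently, an agent at $v$ picks a phase uniformly, samples from $v^+$, and repeats both choices until a route is accepted. All supplies are now met, and hence so is the single demand of each commodity. Running the construction with $\varepsilon/14$ in place of $\varepsilon$ makes the rescaling factors at most $(1-\varepsilon/2)^{-1}\le1+\varepsilon$. ∎

With storage in the vertices, the excess load can be exchanged for time by the stretching argument of [10].

**Corollary 1.** *Suppose in addition that every vertex has a free loop. In expected time $\widehat O(nL\varepsilon^{-7})$ one can compute routing tables for a flow of cost at most $(1+\varepsilon)\mathrm{OPT}$ that satisfies every constraint of (1) for the horizon $\lceil(1+\varepsilon)T\rceil$.*

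*Proof:* Apply Theorem 3 with accuracy $\varepsilon/4$, and put $\alpha=1+\varepsilon/4$. For each route draw $\zeta$ uniformly from $[0,1)$. Whenever the route enters an edge other than a free loop at time $t$, let it enter at time $\lfloor\alpha(t+\zeta)\rfloor$ instead. Since

$$\lfloor\alpha(t+\tau_e+\zeta)\rfloor\ge\lfloor\alpha(t+\zeta)\rfloor+\tau_e,$$

the gaps can be filled by waiting on free loops. The new load at time $t'$ is

$$\int_{t'/\alpha}^{(t'+1)/\alpha}f_e(\lfloor t\rfloor)\,dt\le d_e.$$

Every route reaches its sink before time $\alpha(\alpha T+1)\le(1+\varepsilon)T+1$, and hence by time $\lceil(1+\varepsilon)T\rceil$. It waits there until the horizon. ∎

## 6. Conclusion.

Up to a relative error $\varepsilon$ in time and delivered mass, the dynamic multi-commodity minimum-cost flow problem is described by $O(\varepsilon^{-4})$ layers and can be solved in time almost linear in $nL$. For fixed accuracy, and a horizon that is at least a fixed positive power of $nLU$, the whole computation is asymptotically cheaper than one Sinkhorn sweep in [14].

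The result is theoretical: the constants are large, the method relies on [5], and we report no simulations. It does not improve the bounds for exact departure and arrival times. We leave open the best exponent of $1/\varepsilon$, and whether exact demands can be met in almost linear time when a commodity has both many sources and many sinks.
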